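# A COMPARISON THEOREM FOR EMPIRICAL PROCESSES UNDER LOCAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\{f_t\}$ be a countable class of functions. We show that the laws of its local moduli $\sup_{s,t\in A}|f_s-f_t|$, taken for one finite set $A$ at a time, determine the expected oscillation of the randomized empirical process within a factor 3, for every sample size. More generally, stochastic domination of local moduli passes, up to constants, from independent summands to their randomized sums. For classes with bounded means, the Donsker property and the Marcinkiewicz laws are therefore inherited under such domination, subject to a moment condition on one function. So is convergence of randomized sums to an arbitrary Radon limit, provided that the marginals converge and the large jumps are tight. We also obtain a $k$-point Sudakov minoration and an interpolation theorem for order preserving maps. The latter shows that the maximal functions of a countable Donsker class with bounded means form a Donsker class.

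*Key words and phrases.* Empirical processes, local moduli, bracketing, comparison theorems, central limit theorems, stable processes, maximal functions.

**1. Introduction.** The central limit theorems of Andersen, Giné, Ossiander and Zinn (1988), for Gaussian limits, and of Andersen, Giné and Zinn (1988), for limits without Gaussian component, control the small jumps by two ingredients: the tails of the local moduli of a summand, and a majorizing measure. The resulting conditions are not necessary, and the last section of the second paper contains Marcinkiewicz laws that had to be proved by other means. Which ingredient is responsible for the loss? One would suspect the first, since the laws of the individual moduli retain little of the joint law of a process. We prove that, on the contrary, they determine the size of the sums up to a universal constant.

For a function $x$ on a countable set $T$ and for $A\subset T$, let $\omega_A(x)=\sup_{s,t\in A}|x(s)-x(t)|$. Given processes $X,Y$ on $T$ and $K\ge1$, we write $Y\prec_K X$ if

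$$\Pr\{\omega_A(Y)>u\}\le K\Pr\{\omega_A(X)>u\}\quad\text{for all finite }A\subset T\text{ and all }u>0.\tag{1.1}$$

No coupling of $X$ and $Y$ is required. The main result is that if the $X_j$ are independent, the $Y_j$ are independent and $Y_j\prec_KX_j$, then

$$E\,\omega_T\Big(\sum_{j=1}^n\varepsilon_jY_j\Big)\le(K+2)\,E\,\omega_T\Big(\sum_{j=1}^n\varepsilon_jX_j\Big),\tag{1.2}$$

and that tail probabilities compare in the same way.

For Gaussian processes it suffices to compare two-point sets, by the Slepian–Sudakov–Fernique inequality. This already fails for stable processes (Ehrhard and Fernique (1981)). The known substitutes closest to (1.2) are the following. The contraction principle (Ledoux and Talagrand (1991, Theorem 4.12); see Maurer (2016) for a vector version) needs pathwise domination of increments. Samorodnitsky and Taqqu (1993, 1994) prove exact Slepian inequalities for infinitely divisible vectors by comparing Lévy measures on orthants and their complements, with a separate threshold in each coordinate. Bednorz and Tkocz (2020), answering a question of Kwapień and Woyczyński, show that tail domination for *all* continuous seminorms passes to sums of independent symmetric vectors.

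Our theorem contains that of Bednorz and Tkocz, apart from the values of the constants: take for $T$ a countable symmetric norming set. Its hypothesis is much weaker, and holds for many nonlinear images of $X$, which need not even lie in the span of the support of $X$. The descriptions of suprema by Bednorz and Martynek (2022) and Park and Pham (2024) are of another kind, as they use the whole law of a summand.

In §2 we show that tightness can be checked separately on each cell of a partition. §3 contains the elementary inequality on which the paper rests: up to constants, the effect of one more summand on a maximum depends only on its moduli over the sets of near maximizers. In §4 we prove the comparison theorem and deduce a CLT for randomized triangular arrays, in which a Gaussian component is allowed.

§5 specializes to i.i.d. variables and to infinitely divisible processes. There we also see that, on an ultrametric space, a bracketing condition implies domination by one Lipschitz process.

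§6 is about necessity. We give a two-sided variational formula involving only the laws of the moduli. We then show that any $N$ members of a Glivenko–Cantelli class include a power of $N$ that lie in one small bracket. The stable version of this result, for $1<p<2$, extends the Sudakov type bound of Marcus and Pisier (1984a) from pairs to $k$-tuples, with the right order for all $k$ and $N$. Finally, §7 treats maximal functions and other order preserving maps.

Throughout, $T$ is countable, summands have bounded paths, and $\{\varepsilon_j\}$ is a Rademacher sequence independent of everything else. Partitions are finite, and $\omega_{\mathcal A}=\max_{A\in\mathcal A}\omega_A$. The letter $C$ denotes universal constants, $C_p$ denotes constants depending only on $p$, and $1/p+1/p'=1$.

We use two standard tools. Let $U=\sum_{j\le n}\varepsilon_jX_j$ with $X_j$ independent, and let $|\cdot|=\omega_A$.

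(a) Lévy's inequalities: if $H$ is $\max_j|X_j|$, or $\max_k|\sum_{j\le k}\varepsilon_jX_j|$, or $|\sum_j\varepsilon_jX_jI_{E_j}|$ with $E_j$ determined by $X_j$, then

$$\Pr\{H>u\}\le2\Pr\{|U|>u\}.\tag{1.3}$$

If all $|X_j|\le u$, Hoffmann-Jørgensen's argument (stop when the partial sums first exceed $(2m-1)u$, and use induction) gives

$$\Pr\{|U|>(2m-1)u\}\le(2\Pr\{|U|>u\})^m,\qquad m\in\mathbf N.\tag{1.4}$$

(b) Talagrand's (1996) inequality in moment form (see Giné, Latała and Zinn (2000, Proposition 3.1)): if all $|X_j|\le\delta$ and $\sigma=\sup_{s,t\in A}\|U(s)-U(t)\|_2$, then

$$(E|U|^m)^{1/m}\le C(E|U|+\sigma\sqrt m+\delta m),\qquad m\ge1.\tag{1.5}$$

**2. A criterion for the CLT in $l^\infty(T)$.** Convergence in law and eventual tightness are meant in the sense of Hoffmann-Jørgensen. A sequence $V_n$ is eventually tight if and only if its marginals are tight and for each $\eta>0$ there is a partition $\mathcal A$ with

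$$\limsup_n\Pr\{\omega_{\mathcal A}(V_n)>\eta\}\le\eta.\tag{2.1}$$

Convergence to a Radon limit is equivalent to eventual tightness together with convergence of the finite dimensional distributions (f.d.d.). See van der Vaart and Wellner (1996, §1.5).

A comparison based on (1.1) controls each $\omega_A$, but not the maximum $\omega_{\mathcal A}$. The next proposition bridges this gap, by adapting the usual argument for continuity of Gaussian processes.

2.1. DEFINITION. An array $\{Y_{nj}:j\le n\}$ has *tight jumps* if for every $\delta>0$

$$\limsup_n\sum_j\Pr\{\omega_T(Y_{nj})>\delta\}<\infty,\tag{2.2}$$

and there is a partition $\mathcal D$ such that

$$\limsup_n\sum_j\Pr\{\omega_{\mathcal D}(Y_{nj})>\delta\}\le\delta.\tag{2.3}$$

This is implied by hypothesis (i) of Andersen, Giné and Zinn (1988, Theorem 4.2). For row-wise independent arrays it is necessary for eventual tightness of $\sum_j\varepsilon_jY_{nj}$. Indeed, (2.3) follows from (2.1) and (1.3), and then (2.2) reduces to the corresponding fact on the line.

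2.2. PROPOSITION. *Let $\{Y_{nj}\}$ be row-wise independent and let $V_n=\sum_j\varepsilon_jY_{nj}$. Assume:*

(i) *the f.d.d. of $V_n$ converge;*

(ii) *the array has tight jumps;*

(iii) *for every $\eta>0$ there is a partition each of whose cells $A$ satisfies $\Pr\{\omega_A(V_n)>\eta\}\le1/8$ for all large $n$.*

*Then $V_n$ converges in law to a Radon limit in $l^\infty(T)$.*

PROOF. Let $V_n^\delta=\sum_j\varepsilon_jY_{nj}I_{[\omega_T(Y_{nj})\le\delta]}$. If $A$ is a cell as in (iii) and $n$ is large, (1.3) and (1.4) give $\Pr\{\omega_A(V_n^\delta)>(2m-1)\eta\}\le2^{-m}$ for all $\delta\le\eta$. Hence

$$\|\omega_A(V_n^\delta)\|_2\le6\eta.\tag{2.4}$$

Fix $\gamma>0$ and let $\mathcal A$ be given by (iii) for $\gamma$. Put $\eta=\gamma(\ln3|\mathcal A|)^{-1/2}$, and let $\mathcal B$ be given by (iii) for $\eta$. We may assume that $\mathcal B$ refines $\mathcal A$. Choose $t_B\in B$ for each $B\in\mathcal B$. For $n$ large and $\delta\le\eta$ let $d(s,t)=\|V_n^\delta(s)-V_n^\delta(t)\|_2$. For $A\in\mathcal A$ let $T_A$ be a maximal subset of $\{t_B:B\subset A\}$ with mutual distances larger than $\eta$.

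The increments of $V_n^\delta$ on $T_A$, taken from a fixed point of $T_A$, form a vector of dimension at most $|\mathcal B|$ whose coordinates have variance at most $36\gamma^2$. This vector is a sum of independent symmetric vectors with coordinates bounded by $\delta$. If $\delta$ is small enough, depending only on $|\mathcal B|$ and $\gamma$, its expected oscillation is within $\gamma$ of that of the Gaussian vector with the same covariance. (Otherwise, take counterexamples with $\delta\to0$, fixed dimension and convergent covariances, and apply Lindeberg's theorem.) So (2.4) and Sudakov's minoration give

$$\eta^2\ln|T_A|\le C\gamma^2.$$

Assign each $B\subset A$ to a point of $T_A$ within distance $\eta$ of $t_B$, and merge the cells assigned to the same point. The resulting partition $\mathcal C$, which depends on $n$ and $\delta$, lies between $\mathcal A$ and $\mathcal B$. Its cells have $d$-diameter at most $14\eta$, and $m:=\ln3|\mathcal C|\le C\gamma^2/\eta^2$. By (1.5),

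$$E\omega_{\mathcal B}(V_n^\delta)\le|\mathcal C|^{1/m}\max_{D\in\mathcal C}\|\omega_D(V_n^\delta)\|_m\le C(\gamma+\eta\sqrt m+\delta\ln3|\mathcal B|).$$

We can thus fix $\delta$ so that $E\omega_{\mathcal B}(V_n^\delta)\le C\gamma$ for all large $n$.

Let $J_n$ be the number of $j$ with $\omega_T(Y_{nj})>\delta$, and let $\delta'=\gamma/(1+\limsup EJ_n)$. Take $\mathcal D$ as in (2.3) for $\delta'$. Outside an event of probability at most $\gamma+o(1)$ we have $\omega_{\mathcal D}(V_n-V_n^\delta)\le\delta'J_n$, and $\delta'EJ_n\le\gamma$ for large $n$. The common refinement $\mathcal E$ of $\mathcal B$ and $\mathcal D$ therefore satisfies

$$\limsup_n\Pr\{\omega_{\mathcal E}(V_n)>\gamma^{1/2}\}\le\gamma+C\gamma^{1/2}.$$

This proves (2.1). □

**3. A two-sided bound for the effect of one summand.** In this section $T$ is finite. For $a,x\in\mathbf R^T$ and $u\ge0$ define

$$T_a(u)=\{t:a(t)\ge\max a-u\},$$

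$$D(a,x)=\max(a+x)+\max(a-x)-2\max a.$$

Note that

$$E\max(a+\varepsilon x)=\max a+\tfrac12D(a,x).\tag{3.1}$$

3.1. LEMMA. *For all $a,x\in\mathbf R^T$ and $K>0$,*

$$D(a,x)\le\int_0^\infty I_{[\omega_{T_a(u)}(x)>u]}\,du\le K^{-1}D(a,(K+2)x).\tag{3.2}$$

PROOF. Let $b=\max a-a\ge0$, so that $T_a(u)=\{b\le u\}$ and

$$D(a,x)=\max_{s,t}\,[x(s)-x(t)-b(s)-b(t)].\tag{3.3}$$

For any $s,t$, the integrand in (3.2) equals 1 when $b(s)\vee b(t)\le u<x(s)-x(t)$. This gives the first inequality.

Conversely, if the integrand equals 1 at $u$, there are $s,t$ with $b(s),b(t)\le u$ and $x(s)-x(t)>u$. Then $D(a,(K+2)x)\ge(K+2)u-2u=Ku$. So the integrand vanishes for $u>K^{-1}D(a,(K+2)x)$. □

The expectation of the middle term in (3.2) involves only one modulus at a time. We exploit this by replacing the summands one by one, as in the proof of the contraction principle. For Gaussian comparisons with a free shift $a$, see Vitale (2000).

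3.2. PROPOSITION. *Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be two sequences of independent processes, all vanishing at some $t_0\in T$. Suppose that, for measurable functions $h_j\ge0$,*

$$\Pr\{\omega_A(Y_j)>u\}\le K\Pr\{\omega_A(X_j)>u\}+h_j(u),\qquad A\subset T,\ u>0.$$

*Then, for every $a\in\mathbf R^T$,*

$$E\max\Big(a+\sum_j\varepsilon_jY_j\Big)\le E\max\Big(a+(K+2)\sum_j\varepsilon_jX_j\Big)+\frac12\sum_j\int_0^\infty h_j(u)\,du.$$

PROOF. By Lemma 3.1 and Fubini's theorem,

$$\begin{aligned}ED(a,Y_j)&\le\int_0^\infty\Pr\{\omega_{T_a(u)}(Y_j)>u\}\,du\\&\le K\int_0^\infty\Pr\{\omega_{T_a(u)}(X_j)>u\}\,du+\int_0^\infty h_j\\&\le ED(a,(K+2)X_j)+\int_0^\infty h_j.\end{aligned}$$

In view of (3.1), this is the assertion for one summand. Now take the two sequences independent of each other and replace $Y_j$ by $(K+2)X_j$ for $j=1,\dots,n$ in turn. At each step, condition on the other summands and absorb them into $a$. All the maxima are at least $a(t_0)$, so the expectations exist in $(-\infty,\infty]$. □

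**4. The comparison theorem and the CLT, non-i.i.d. case.** We can now prove the main result.

4.1. THEOREM. *Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be two sequences of independent processes on a countable set $T$, with $Y_j\prec_KX_j$ for each $j$. Let $U=\sum_j\varepsilon_jX_j$ and $V=\sum_j\varepsilon_jY_j$. Then, for every $A\subset T$ and $u>0$,*

$$E\omega_A(V)\le(K+2)E\omega_A(U),\tag{4.1}$$

$$\Pr\{\omega_A(V)>4(K+2)u\}\le40K\Pr\{\omega_A(U)>u\}.\tag{4.2}$$

PROOF. By monotone convergence we may assume that $A=T$ is finite. Subtracting from each process its value at a point $t_0$ changes no modulus, so we may assume that they all vanish at $t_0$. Write $|\cdot|=\omega_T$ and $\lambda=K+2$. Since $|x|=\max x+\max(-x)$, (4.1) is Proposition 3.2 with $a=0$ and $h_j=0$.

For (4.2), let $\theta=\Pr\{|U|>u\}$. We may assume $\theta\le1/8$. By (1.3) and independence,

$$\sum_j\Pr\{|X_j|>u\}\le\frac{2\theta}{1-2\theta}\le4\theta.\tag{4.3}$$

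Let $X_j'=X_jI_{[|X_j|\le u]}$ and $Y_j'=Y_jI_{[|Y_j|\le u]}$, with randomized sums $U'$ and $V'$. By (1.3) and (1.4), $\Pr\{|U'|>(2m-1)u\}\le(4\theta)^m$, and so

$$E(|U'|-u)_+\le2u\sum_{m\ge1}(4\theta)^m\le16u\theta.$$

The truncated processes satisfy the hypothesis of Proposition 3.2 with $h_j=K\Pr\{|X_j|>u\}I_{(0,u)}$. Take $a(t_0)=\lambda u$ and $a=0$ elsewhere. Then $\max(a+x)=\lambda u+(\max x-\lambda u)_+$ whenever $x(t_0)=0$. Hence

$$E(\max V'-\lambda u)_+\le\lambda E(|U'|-u)_++2Ku\theta\le18\lambda u\theta.$$

Thus $\Pr\{\max V'>2\lambda u\}\le18\theta$ and, by symmetry, $\Pr\{|V'|>4\lambda u\}\le36\theta$. Finally $\Pr\{V\ne V'\}\le4K\theta$ by (1.1) and (4.3). □

4.2. REMARKS. (1) For $n=1$, (4.2) is the hypothesis again, up to constants. In this sense the hypothesis cannot be weakened.

(2) If the $X_j$ and $Y_j$ are $\{0,1\}$-valued and $K=1$, then (4.1) holds with constant 1. Indeed, for integer valued $a$ and $x$ with $\omega_T(x)\le1$, (3.3) gives $D(a,x)=\omega_{T_a(0)}(x)$. So we can replace $Y_j$ by $X_j$ itself.

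4.3. THEOREM. *Let $\{X_{nj}\}$ and $\{Y_{nj}\}$ be row-wise independent arrays with $Y_{nj}\prec_KX_{nj}$ for all $n,j$. Assume that $\sum_j\varepsilon_jX_{nj}$ is eventually tight. Then $\sum_j\varepsilon_jY_{nj}$ converges in law to a Radon limit in $l^\infty(T)$ if and only if its f.d.d. converge and $\{Y_{nj}\}$ has tight jumps.*

PROOF. Necessity was noted in §2. For sufficiency, given $\eta>0$, choose $\mathcal A$ such that for large $n$

$$\Pr\Big\{\omega_{\mathcal A}\Big(\sum_j\varepsilon_jX_{nj}\Big)>\frac{\eta}{4(K+2)}\Big\}\le\frac1{320K}.$$

Applying (4.2) to each cell gives condition (iii) of Proposition 2.2. □

4.4. EXAMPLE. Tightness of the jumps does not follow from the other hypotheses. Let $T=\mathbf Q\cap[0,1]$. Take independent variables $\sigma$, positive $p$-stable with $p<1$; $\alpha$, uniform on $[0,1]$; $\beta$, Cauchy; and $\phi$, uniform on $[0,2\pi]$. Put

$$Y(t)=\sigma I_{[\alpha\le t]},\qquad X(t)=\sigma W(t),\qquad W(t)=2\cos(\beta t+\phi).$$

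Then $\Pr\{\omega_A(Y)>u\}=\operatorname{diam}(A)\Pr\{\sigma>u\}$. On the event $\pi/3\le\beta|s-t|\le\pi$ we have $|W(s)-W(t)|\ge1$ with conditional probability at least $2/3$. This event has probability at least $|s-t|/C$, so $Y\prec_KX$ for some $K$.

Consider i.i.d. copies normed by $n^{1/p}$. The randomized sums of the $X_j$ are eventually tight, because $n^{-1/p}\sum_j\sigma_j\omega_{\mathcal A}(W_j)$ has the law of $\sigma(n^{-1}\sum_j\omega_{\mathcal A}(W_j)^p)^{1/p}$ and $W$ is bounded and uniformly continuous. The f.d.d. of the randomized sums of the $Y_j$ converge. But $\omega_{\mathcal D}(Y)=\sigma$ a.s. for every partition $\mathcal D$, so (2.3) fails.

**5. The i.i.d. case: Gaussian and stable limits.** From now on a *class* is a countable family $\mathcal F=\{f_t:t\in T\}\subset\mathcal L_1(S,\mathcal S,P)$ with finite envelope and with $\sup_t|Pf_t|<\infty$. We regard $f=(f_t)$ as a process on $(S,P)$. For $\xi_j$ i.i.d. with law $P$, let

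$$R_n^{\mathcal F}(A)=E\,\omega_A\Big(\sum_{j\le n}\varepsilon_jf(\xi_j)\Big).$$

If $\bar R_n(A)$ is the same quantity for $\sum_j(f(\xi_j)-Pf)$, symmetrization gives

$$\tfrac12\bar R_n(A)\le R_n^{\mathcal F}(A)\le2\bar R_n(A)+n^{1/2}\omega_A(Pf).\tag{5.1}$$

For $1\le p<2$, the *Marcinkiewicz law of order $p$* is the statement that $n^{1-1/p}\|P_n-P\|_{\mathcal F}\to0$ a.s. By (5.1) and the equivalence of the weak, strong and $L_1$ laws (de Acosta (1981); Ledoux and Talagrand (1991, Chapters 6 and 7)), it holds if and only if

$$P\big(\sup_t|f_t|^p\big)<\infty\quad\text{and}\quad R_n^{\mathcal F}(T)=o(n^{1/p}).\tag{5.2}$$

For $p=2$ we have the following counterpart.

5.1. LEMMA. *A class $\mathcal F\subset\mathcal L_2(P)$ is $P$-Donsker if and only if*

(i) *$u^2P\{\omega_T(f)>u\}\to0$ as $u\to\infty$, and*

(ii) *for every $\eta>0$ there is a partition each of whose cells $A$ satisfies $\limsup_nn^{-1/2}R_n^{\mathcal F}(A)\le\eta$.*

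PROOF. The centered envelope of a Donsker class has tails $o(u^{-2})$, and the empirical process is asymptotically equicontinuous in mean (van der Vaart and Wellner (1996, §2.3)). This gives (i). It also gives (ii), by (5.1), once the partition is refined so that $\omega_A(Pf)$ is small.

Conversely, (i), (ii) and Markov's inequality show that Proposition 2.2 applies to $Y_{nj}=n^{-1/2}f(\xi_j)$. Since $Pf$ is bounded, $n^{-1/2}\sum_j\varepsilon_j(f(\xi_j)-Pf)$ then has a Radon limit too. This is equivalent to the Donsker property (loc. cit., Theorem 2.9.2). □

5.2. THEOREM. *Let $\mathcal F=\{f_t\}$ on $(S,P)$ and $\mathcal G=\{g_t\}$ on $(S',Q)$ be classes with $g\prec_Kf$, and let $t_0\in T$. Then $R_n^{\mathcal G}(A)\le(K+2)R_n^{\mathcal F}(A)$ for all $n$ and $A$. Moreover:*

(a) *If $\mathcal F$ is $P$-Donsker and $Qg_{t_0}^2<\infty$, then $\mathcal G$ is $Q$-Donsker.*

(b) *If $\mathcal F$ satisfies the Marcinkiewicz law of order $p\in[1,2)$ and $Q|g_{t_0}|^p<\infty$, then so does $\mathcal G$.*

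PROOF. The first assertion is (4.1). Inequality (1.1) for pairs transfers square integrability of the increments. It extends to $A=T$ by monotone convergence, and so transfers the conditions on the envelope. Now apply Lemma 5.1 and (5.2). □

For stable limits, Theorem 4.3 applies directly to $f(\xi_j)/b_n$ and $g(\xi_j')/b_n$, with no restriction on the norming constants $b_n$.

5.3. EXAMPLE. *Bracketing as domination by a Lipschitz process.* Let $\rho$ be an ultrametric on $T$ whose nonzero values lie in $\{2^{-q}:q\ge0\}$, and let $B_q(t)$ be the closed ball of radius $2^{-q}$ about $t$. Suppose that, for some random variable $M\ge0$, the process $Y$ satisfies the local condition

$$\Pr\{\omega_{B_q(t)}(Y)>2^{-q}u\}\le\Pr\{M>u\}\qquad\text{for all }t,q,u.$$

Let $W(t)=\sum_{q\ge1}2^{-q}\eta_{q,B_q(t)}$, where the $\eta_{q,B}$ are independent signs, independent of $M$. Then $|W(s)-W(t)|\le2\rho(s,t)$. By considering the first level at which $s$ and $t$ separate, we also see that $|W(s)-W(t)|\ge\rho(s,t)$ with probability at least $1/4$. A set of diameter $2^{-q}$ lies in some $B_q(t)$, and hence

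$$Y\prec_4MW.$$

So, whatever the norming, eventual tightness for the single Lipschitz process $MW$ yields the randomized CLT for every such $Y$ with convergent f.d.d. and tight jumps. This explains why the theorem of Marcus and Pisier (1984b) for Lipschitz processes has the extension to local conditions found by Andersen, Giné and Zinn (1988).

The limit processes can be compared as well.

5.4. PROPOSITION. *Let $Z,Z'$ be symmetric infinitely divisible vectors in $\mathbf R^T$, $T$ finite, without Gaussian component and with Lévy measures $\nu,\nu'$. If $\nu'\{\omega_A>u\}\le K\nu\{\omega_A>u\}$ for all $A\subset T$ and $u>0$, then $E\omega_T(Z')\le(K+2)E\omega_T(Z)$.*

PROOF. We may assume that both vectors vanish at $t_0$ and that $E\omega_T(Z)<\infty$. Let $\nu'_\delta$ and $\nu_\kappa$ be the restrictions of $\nu'$ to $\{\omega_T>\delta\}$ and of $\nu$ to $\{\omega_T>\kappa\}$. These are finite measures. Let $Z'_\delta$ and $Z_\kappa$ be the corresponding compound Poisson vectors.

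For large $n$, let $Y_j$ and $X_j$, $j\le n$, have laws equal to $\nu'_\delta/n$ and $\nu_\kappa/n$ off the origin. Proposition 3.2 applies with $h_j=n^{-1}\nu'_\delta(\mathbf R^T)I_{(0,\kappa)}$. As $n\to\infty$, the binomial numbers of jumps converge, with their moments, to Poisson variables. The expected oscillation of a sum of $k$ jumps of $Z_\kappa$ is $O(k)$. Using Fatou's lemma on the left side, we obtain

$$E\omega_T(Z'_\delta)\le(K+2)E\omega_T(Z_\kappa)+\kappa\,\nu'_\delta(\mathbf R^T).$$

By symmetry $E\omega_T(Z_\kappa)\le E\omega_T(Z)$. Let $\kappa\to0$ and then $\delta\to0$. □

In particular, let $Z_f(t)$ be the integral of $f_t\in L_p$ against a symmetric $p$-stable random measure, $1<p<2$. Its Lévy measure satisfies

$$\nu\{\omega_A>u\}=c_p\,u^{-p}\|\omega_A(f)\|_p^p\tag{5.3}$$

for a constant $c_p>0$. Thus, if $\|\omega_A(g)\|_p\le\|\omega_A(f)\|_p$ for all finite $A$, then $E\omega_T(Z_g)\le3E\omega_T(Z_f)$.

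**6. Necessary local conditions.** Let $T$ be finite, let $X_j$ be i.i.d. copies of a process $X$ with $E\omega_T(X)<\infty$, and put

$$S_n=\sum_{j\le n}\varepsilon_jX_j,\qquad R_n=E\omega_T(S_n),\qquad w(A,u)=\Pr\{\omega_A(X)>u\}.$$

We first express $R_n$ in terms of $w$ alone. The balls of a bracketing condition are replaced by the sets of near maximizers of a random perturbation. Such perturbations are familiar in sequential prediction: see Kalai and Vempala (2005) and, for perturbation by a random walk, Devroye, Lugosi and Neu (2013).

6.1. THEOREM. *Let*

$$\Gamma_n=\inf_\Theta\Big\{E\omega_T(\Theta)+n\sup_{a\in\mathbf R^T}E\int_0^\infty w(T_{a+\Theta}(u),u)\,du\Big\},$$

*where $\Theta$ runs over the symmetric integrable random vectors in $\mathbf R^T$. Then $R_n\le\Gamma_n\le6R_n$.*

PROOF. Assume $X(t_0)=0$, and take $\Theta$ independent of the $S_j$. By Jensen's inequality and (3.1),

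$$R_n\le2E\max(\Theta+S_n)=E\omega_T(\Theta)+\sum_{j=1}^nED(S_{j-1}+\Theta,X_j).$$

Conditioning on $S_{j-1}$ and using the first inequality in (3.2), we get $R_n\le\Gamma_n$.

For the converse take $\Theta=3S_\tau$, with $\tau$ independent and uniform on $\{0,\dots,n-1\}$. Then

$$E\omega_T(\Theta)\le3R_n.\tag{6.1}$$

The second inequality in (3.2), with $K=1$, gives for every $a$

$$\begin{aligned}nE\int_0^\infty w(T_{a+\Theta}(u),u)\,du&\le\sum_{j=1}^nED(a+3S_{j-1},3X_j)\\&=2[E\max(a+3S_n)-\max a]\le3R_n.\qquad\square\end{aligned}\tag{6.2}$$

Taking suprema over finite subsets in (5.2) and Lemma 5.1, we obtain local conditions that are necessary and sufficient for the Marcinkiewicz laws and for the Donsker property. They are variational, and less explicit than a majorizing measure condition. The necessary half, however, has a concrete consequence.

6.2. THEOREM. *Let $|T|=N$, $2\le k\le N$ and $n\ge1$. There is a set $A\subset T$ with $|A|=k$ such that*

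$$nE\Big(\omega_A(X)-192R_n\frac{\ln k}{\ln N}\Big)_+\le6R_n.\tag{6.3}$$

PROOF. We may assume $R_n>0$. Let $\lambda=24R_n/\ln N$ and $u_0=8\lambda\ln k$, and take $\Theta$ as in (6.1). The event $G=\{\omega_T(\Theta)\le12R_n\}$ has probability at least $3/4$. It suffices to find a random $a$, independent of $\Theta$, such that

$$\Pr\{|T_{a+\Theta}(u_0)|\ge k\}\ge1/2.\tag{6.4}$$

Indeed, (6.2) then gives $\frac n2\min_{|A|=k}\int_{u_0}^\infty w(A,u)\,du\le3R_n$, which is (6.3).

If $k>N^{1/2}/2$, then $k^2>N^{1/2}$ and $u_0>48R_n$. So $T_\Theta(u_0)=T$ on $G$, and $a=0$ will do.

If $k\le N^{1/2}/2$, let $a(t)=-\lambda\ln e_t$, with $e_t$ independent standard exponentials. Then

$$a(t)+\Theta(t)=-\lambda\ln(e_t/v_t),\qquad v_t=e^{\Theta(t)/\lambda}.$$

Condition on $\Theta$, and assume that $G$ occurs. Then $\max v_t\le N^{1/2}\min v_t$, so each $v_t$ is at most $N^{-1/2}v$, where $v=\sum_tv_t$. Let $\tau_1\le\tau_2\le\cdots$ be the ordered values of the exponential variables $e_t/v_t$. The variable $\tau_1$ has rate $v$, and until time $\tau_k$ the total remaining rate is at least $v/2$. Hence $E\tau_k\le2k/v$, and

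$$\Pr\{\tau_k>16k/v\}\le1/8,\qquad\Pr\{\tau_1<1/(8v)\}\le1/8.$$

So $\tau_k/\tau_1\le128k\le k^8$ with conditional probability at least $3/4$. In that case $|T_{a+\Theta}(u_0)|\ge k$, and (6.4) follows. □

Note that $\|\omega_A(f)\|_p$ is the $L_p$-size of the smallest bracket containing $\{f_t:t\in A\}$.

6.3. COROLLARY. (a) *If $\mathcal F$ is a Glivenko–Cantelli class, then for every $\eta>0$ there is $\theta>0$ such that any $N$ members of $\mathcal F$ include $\lfloor N^\theta\rfloor$ that lie in one bracket of $L_1(P)$-size at most $\eta$.*

(b) *If $R_n^{\mathcal F}(T)\le Mn^{1/p}$ for all $n$, where $1<p\le2$, then for $2\le k\le N$ any $N$ members include $k$ in one bracket of $L_1(P)$-size at most $400M(\ln k/\ln N)^{1/p'}$.*

(c) *If $Z_f$ is symmetric $p$-stable, $1<p<2$, and $2\le k\le N=|T|$, then*

$$\Big(\frac{\ln N}{\ln k}\Big)^{1/p'}\min_{|A|=k}\|\omega_A(f)\|_p\le C_p\,E\omega_T(Z_f).\tag{6.5}$$

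PROOF. By (6.3), any $N$ indices include a set $A$ of size $k$ with

$$P\omega_A(f)\le R_n^{\mathcal F}(T)\,(6/n+192\ln k/\ln N).$$

For (a), use (5.2) with $p=1$ and choose first $n$, then $\theta$. For (b), take $n=\lceil\ln N/\ln k\rceil$.

For (c), apply Theorem 6.2 to $X=n^{-1/p}Z_f$, for which $R_n=R:=E\omega_T(Z_f)$. One set $A$ serves for infinitely many $n$, and $n\Pr\{\omega_A(Z_f)>n^{1/p}u\}\to\nu\{\omega_A>u\}$. By Fatou's lemma and (5.3),

$$c_p(p-1)^{-1}\|\omega_A(f)\|_p^p\,(192R\ln k/\ln N)^{1-p}\le6R,$$

which is (6.5). □

6.4. EXAMPLE. Inequality (6.5) has the right order for all $k$ and $N$. Let the $f_t$ be indicators of $N$ independent events of probability $1/k$. Then $\|\omega_A(f)\|_p^p\ge1/2$ when $|A|=k$. By the LePage series and the contraction principle (Ledoux and Talagrand (1991, Chapter 5)),

$$E\omega_T(Z_f)\le C_pE\max_t\sum_j\varepsilon_jj^{-1/p}f_t(\xi_j).$$

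Let $m=\lceil\ln N/\ln k\rceil$. The first $m$ terms contribute at most $p'm^{1/p'}$. For $\beta=\frac12m^{1/p}\ln k$, the bound $\cosh z-1\le z^2e^z$, $z\ge0$, gives

$$\ln E\exp\Big\{\beta\sum_{j>m}\varepsilon_jj^{-1/p}f_t(\xi_j)\Big\}\le k^{-1/2}\beta^2\sum_{j>m}j^{-2/p}\le C_pm.$$

So the other terms contribute at most $(\ln N+C_pm)/\beta$. Hence $E\omega_T(Z_f)\le C_p(\ln N/\ln k)^{1/p'}$.

**7. Some applications: order preserving maps, maximal functions.** The contraction principle applies to maps that act on the value of a function at each point. Local moduli also behave well under nonlocal maps $\Phi$, provided that they preserve order, because then

$$\omega_A(\Phi f)\le\Phi\big(\max_{t\in A}f_t\big)-\Phi\big(\min_{t\in A}f_t\big).\tag{7.1}$$

For instance, Steiner symmetrization of subsets of a cube, in a coordinate direction, preserves inclusion and Lebesgue measure. By (7.1) and Remark 4.2(2), it does not increase $R_n$ for the uniform law. For functions we have an interpolation theorem of Marcinkiewicz type.

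7.1. THEOREM. *Let $1\le q<p<r\le\infty$, with $p\le2$. Let $\Phi:L_q(P)\to L_0(Q)$ be order preserving, not necessarily linear, with $\Phi0=0$. Assume that, for $s=q$ and for $s=r$,*

$$Q\{|\Phi f-\Phi g|>u\}\le(L\|f-g\|_s/u)^s,\qquad f,g\in L_q(P),\ u>0,$$

*where for $s=\infty$ this means $\|\Phi f-\Phi g\|_\infty\le L\|f-g\|_\infty$. Then, for every class $\mathcal F\subset\mathcal L_q(P)$ and every $A\subset T$,*

$$\limsup_nn^{-1/p}R_n^{\Phi\mathcal F}(A)\le C_{p,q,r}\,L\,\limsup_nn^{-1/p}R_n^{\mathcal F}(A).\tag{7.2}$$

*If $p=2$ and $\mathcal F$ is $P$-Donsker, then $\Phi\mathcal F$ is $Q$-Donsker. If $p<2$ and $\mathcal F$ satisfies the Marcinkiewicz law of order $p$, then so does $\Phi\mathcal F$.*

PROOF. By scaling we may take $L=1/2$. For finite $A$ let $l=\min_Af_t$ and $h=\omega_A(f)$. In (7.1), pass from $l$ to $l+h$ by way of $l+hI_{[h\le u]}$. Apply the hypothesis at level $u/2$, with $s=r$ for the first step and $s=q$ for the second. For $r<\infty$ this gives

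$$Q\{\omega_A(\Phi f)>u\}\le P\psi(h/u),\qquad\psi(z)=z^q\wedge z^r.$$

If $r=\infty$ the first step contributes nothing, and the same bound holds with any finite $r>p$. So we assume $r<\infty$. If $i$ is the least integer with $2^iz>1$, then $\psi(z)\le2^r\psi(2^{-i})$. Therefore

$$Q\{\omega_A(\Phi f)>u\}\le\sum_{i\in\mathbf Z}\lambda_iP\{2^i\omega_A(f)>u\},\qquad\lambda_i=2^r\psi(2^{-i}).\tag{7.3}$$

Since $q<p<r$,

$$\sum_i2^i\lambda_i^{1/p}<\infty.\tag{7.4}$$

To prove (7.2), let $A$ be arbitrary and assume that the limsup on the right, call it $\Lambda$, is finite. As $R_m^{\mathcal F}(A)$ is nondecreasing in $m$, we have $M:=\sup_mm^{-1/p}R_m^{\mathcal F}(A)<\infty$. Let $\Pi(\lambda)$ be the mean of $R_m^{\mathcal F}(A)$ when $m$ is Poisson with parameter $\lambda$. By Jensen's inequality,

$$\Pi(\lambda)\le M\lambda^{1/p},\qquad\limsup_{\lambda\to\infty}\lambda^{-1/p}\Pi(\lambda)\le\Lambda.\tag{7.5}$$

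Fix a finite $A'\subset A$, and consider vectors on $A'$ normalized to vanish at one point. Let $Z_i$, $i\in\mathbf Z$, be independent compound Poisson vectors with jumps $\varepsilon f(\xi)$ and intensities $n\lambda_i$. By (7.4) and (7.5), $Z=\sum_i2^iZ_i$ converges in $L_1$. Let $Z'$ be compound Poisson with intensity $n$ and jumps $\varepsilon\,\Phi f(\xi')$, where $\xi'$ has law $Q$. By (7.3), Proposition 5.4 applies to $Z$ and $Z'$ with $K=1$.

A Poisson variable with parameter $n$ is at least $n$ with probability at least $1/2$, so $R_n^{\Phi\mathcal F}(A')\le2E\omega_{A'}(Z')$. Letting $A'\uparrow A$, we get

$$R_n^{\Phi\mathcal F}(A)\le6\sum_i2^i\,\Pi(n\lambda_i).$$

Now (7.2) follows from (7.4), (7.5) and dominated convergence.

For the last two assertions we may assume $0\in\mathcal F$. Inequality (7.3) extends to infinite $A$, and $\sum_i2^{ip}\lambda_i<\infty$. Hence both $p$-integrability and the property of having tails $o(u^{-p})$ pass from $\omega_A(f)$ to $\omega_A(\Phi f)$. Apply this to pairs and to $A=T$, and conclude by Lemma 5.1 or (5.2). □

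7.2. COROLLARY. *Let $P$ be any Borel probability on $\mathbf R^d$, and let*

$$\mathcal Mf(x)=\sup_{\rho>0}\frac1{P(B(x,\rho))}\int_{B(x,\rho)}|f|\,dP.$$

*If $\mathcal F$ is a countable $P$-Donsker class with $\sup_{f\in\mathcal F}|Pf|<\infty$, then so is $\{\mathcal Mf:f\in\mathcal F\}$. The same is true for the Marcinkiewicz law of any order $p\in(1,2)$. Both statements also hold for Doob's maximal function relative to a discrete filtration on any probability space.*

PROOF. By Theorem 5.2 the class $\{|f|:f\in\mathcal F\}$ inherits these properties. Let $\Phi$ be the maximal operator without the absolute value. It preserves order and satisfies $|\Phi f-\Phi g|\le\mathcal M(f-g)$. So Theorem 7.1 applies with $q=1$ and $r=\infty$, by the weak type inequalities of Besicovitch and of Doob. □

7.3. EXAMPLE. For $p=2$, neither $q=2$ nor $r=2$ can be allowed in Theorem 7.1, even for positive linear maps. On $\{0,1,2,\dots\}$ let $P\{k\}=4^{-k}/k$ for $k\ge1$, with the remaining mass at 0. Let $\mathcal F=\{f_k=2^kI_{\{k\}}:k\ge1\}$.

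Condition (i) of Lemma 5.1 is clear. The variable $n^{-1/2}\sum_j\varepsilon_jf_k(\xi_j)$ has fourth moment at most $3k^{-2}+4^k/(nk)$, and first absolute moment at most $n^{1/2}2^{-k}/k$. Using the first bound when $4^k\le n$ and the second otherwise, we get

$$n^{-1/2}R_n^{\mathcal F}(\{k\ge m\})\le2(8/m)^{1/4}+4/m.$$

So $\mathcal F$ is Donsker.

For $2^m\le k<2^{m+1}$ put either $c_k=2^{2^m}$ throughout, or $c_k=2^{2^{m+1}}$ throughout. Let $Q\{k\}=c_k^{-2}/k$, again with the remaining mass at 0. Define $\Phi f(k)=c_k2^{-k}f(k)$ and $\Phi f(0)=0$. Then

$$\|\Phi f\|_{L_s(Q)}^s=\sum_{k\ge1}(c_k2^{-k})^{s-2}|f(k)|^sP\{k\}.$$

Thus $\Phi$ is a contraction for $2\le s\le\infty$ with the first choice, and for $1\le s\le2$ with the second. In both cases the envelope $G$ of $\Phi\mathcal F$ satisfies $c_k^2\,Q\{G\ge c_k\}\ge1/2$ for all $k$, so $\Phi\mathcal F$ is not Donsker.

Here $\|\omega_A(\Phi f)\|_2=\|\omega_A(f)\|_2$ for every $A$. So the example also shows that, in Theorem 5.2(a), the laws of the local moduli cannot be replaced by their $L_2$ norms.
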